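# Posterior Sampling with Rejection Is Minimax Optimal for Constrained Reinforcement Learning, and Plain Posterior Sampling Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning in a constrained Markov decision process (CMDP) with $S$ states and $A$ actions, from a single trajectory of length $T$, under the average-cost criterion. Let $H$ bound the bias spans of the optimal policy. We give a posterior sampling algorithm whose Bayesian regret and largest constraint violation are $\tilde O(\sqrt{HSAT})$, plus a term polylogarithmic in $T$, for every prior. The bound does not depend on the number of constraints, and it needs neither a finite diameter nor Slater's condition. Its leading term matches the lower bound for unconstrained problems, and it also determines the frequentist minimax rate. The main new ingredient is an accept/reject step applied to the sampled model after each transition. Some change to plain posterior sampling is necessary: with one constraint and constant $H$, its violation can be $\Omega(S\sqrt{AT})$.

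## 1 Introduction

Many control systems must minimize one cost while keeping others, such as energy use, delay or risk, within a budget. The standard model is the constrained Markov decision process (Altman, 1999). When the dynamics are unknown and the system is never reset, the agent must learn and respect its budgets on the same trajectory.

Posterior sampling (Thompson, 1933) is an attractive way to do this. The agent draws a model from its posterior, solves it, and follows the solution for a while. Provodin et al. (2023) proposed such an algorithm, PSConRL, and stated a Bayesian regret bound of $\tilde O(HS\sqrt{AT})$ for each cost. The optimistic algorithm of Chen et al. (2022) has a frequentist bound of the same order. The known lower bound is $\Omega(\sqrt{HSAT})$ (Jaksch et al., 2010).

Without constraints, this gap can be closed (Zhang and Ji, 2019), and in episodic problems plain posterior sampling closes it (Goo and Hong, 2026). Constraints create a new obstacle. Two almost identical models can have very different optimal policies, and these can have very different bias functions for the constraint costs. A sampled policy can therefore be tuned to the noise in its own sample, in $S$ directions at once. This produces a systematic error that is $\sqrt S$ times too large.

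**Our main contribution** is an algorithm, Posterior Sampling with Rejection (PSR), that cancels this error. We prove three results.

1. For every prior, PSR has Bayesian regret and violation $\tilde O(\sqrt{HSAT})$, up to an additive term polylogarithmic in $T$. This holds for any number of constraints (Theorem 2).
2. For large $T$, the frequentist minimax rate is $\tilde\Theta(\sqrt{HSAT})$, the same as without constraints (Corollary 3).
3. PSConRL can have violation $\Omega(S\sqrt{AT})$. Its extra factor $\sqrt S$ therefore cannot be removed by a better analysis (Theorem 9).

The rejection step makes the agent behave correctly in an imagined environment. At a state-action pair $x$, this environment uses the posterior mean of the transition law, with each model weighted by how often its optimal policy visits $x$. Each such reweighting costs only $O(\log T)$ nats over a whole trajectory. As a result, the real and imagined trajectories differ by $\tilde O(SA)$ nats, although the model has about $S^2A$ parameters.

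Section 2 formulates the problem. Section 3 presents the algorithm and the main result, and Section 4 analyzes it. Section 5 proves the lower bound for PSConRL. Section 6 discusses related work, and Section 7 concludes.

## 2 Problem formulation

### 2.1 Constrained Markov decision processes

A CMDP has $S$ states, $A$ actions, a transition kernel $p$, costs $c_0,\dots,c_m$ with values in $[0,1]$, and thresholds $\tau_1,\dots,\tau_m\in[0,1]$. We write $x=(s,a)$ for a state-action pair. For a function $h$ on states, $ph(x)=\sum_{s'}p(s'|x)h(s')$.

The *loss* of a stationary policy for $c_i$ is its long-run expected average of $c_i$. The planning problem is to minimize the loss for $c_0$, subject to the loss for $c_i$ being at most $\tau_i$ for $i=1,\dots,m$.

### 2.2 The reinforcement learning problem

The true kernel $p_*$ is drawn from a known prior $f_1$, which may correlate its entries arbitrarily. The costs, thresholds, initial state and horizon $T$ are known. At time $t$ the agent sees $s_t$, plays $a_t$, and moves to $s_{t+1}\sim p_*(\cdot|x_t)$.

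Let $J(p)$ be the optimal loss under $p$, and put $\tau_0=J(p_*)$. We bound the regret and all violations at once, through

$$
BR_+(T)=\mathbb E\left[\max_{0\le i\le m}\Big(\sum_{t=1}^T\big(c_i(x_t)-\tau_i\big)\Big)_+\right].
$$

The maximum and the positive part are inside the expectation, so a surplus in one model cannot pay for a violation in another. Provodin et al. (2023) write the positive part inside the sum over $t$. That quantity is linear in $T$ even for a known chain whose costs alternate between 0 and 1, so we use the cumulative form.

### 2.3 Assumptions

**Assumption 1.** There are a number $H\ge1$ and measurable maps $p\mapsto\pi_p$ (a stationary policy) and $p\mapsto J(p)\in[0,1]$ with the following property. For $f_1$-almost every $p$ and each $c\in\{c_0-J(p),\,c_1-\tau_1,\dots,c_m-\tau_m\}$, some $h\in[0,H]^S$ satisfies

$$
\sum_a\pi_p(a|s)\,\big[c(s,a)+ph(s,a)\big]\le h(s)\qquad\text{for all }s. \tag{1}
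$$

By the Bellman equation, this holds if $\pi_p$ is optimal, its losses do not depend on the initial state, and its bias functions have span at most $H$. This is the setting of Chen et al. (2022) and Yu, Bae and Lee (2026) for weakly communicating CMDPs. Provodin et al. (2023) use a hitting-time assumption to bound the same spans. Our proofs use only (1), so $\pi_p$ may also be a suboptimal benchmark with loss $J(p)$.

Nothing is assumed about other policies. Some states may be unreachable, and no strictly feasible policy needs to exist. A finite diameter alone does not imply Assumption 1 for the optimal loss, since stationary policies can then be suboptimal (Cheung, 2019).

## 3 Posterior sampling algorithm

**Planning.** For a kernel $p$, smooth the kernel and its policy:

$$
p^\circ=\Big(1-\frac1T\Big)p+\frac1{TS},\qquad \pi_p^\circ=\Big(1-\frac1T\Big)\pi_p+\frac1{TA}.
$$

Let $w_p$ be the stationary distribution on pairs of $\pi_p^\circ$ under $p^\circ$. It is unique, and $w_p(x)\ge 1/(T^2SA)$.

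**Bayes rule.** The posterior is updated by $f_{t+1}(dp)\propto p(s_{t+1}|x_t)f_t(dp)$. For a *level* $z$, let $E_z=\{p:J(p)\le z\}$. Sampling from $f_t(\cdot|E_z)$ turns the objective into one more constraint, which all samples share.

**Algorithm description.** PSR consists of *runs*. Each run has a fixed level and is divided into episodes. An episode starts with $M=T^{12}$ independent samples $p_1,\dots,p_M$ from $f_t(\cdot|E_z)$. Write $\pi_j^\circ$ and $w_j$ for the smoothed policy and stationary distribution of sample $j$, and define

$$
\nu(j|x)=\frac{w_j(x)}{\sum_{j'}w_{j'}(x)},\qquad
q(s'|x)=\sum_j\nu(j|x)\,p_j^\circ(s'|x),\qquad
\nu(j|x,s')=\frac{\nu(j|x)\,p^\circ_j(s'|x)}{q(s'|x)},
$$

$$
\rho(x)=\max\Big\{\frac1T,\ \max_j\tfrac12\big\|p_j^\circ(\cdot|x)-q(\cdot|x)\big\|_1\Big\}.
$$

The agent follows one sample at a time. It may reject that sample after a transition to which the sample gave less probability than $q$ did.

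> **Algorithm 1: Run$(z,T_0)$**
>
> Before each step, return *completed* if the run has made $T_0$ steps. Otherwise, return *refuted* if $f_t(E_z)<1/T$. Until then, repeat the following episode.
>
> 1. Let $n(x)$ be the number of plays of $x$ so far in this run. Draw the $M$ samples, compute $\nu,q,\rho$, and set $j=1$.
> 2. In state $s$, play $a\sim\pi_j^\circ(\cdot|s)$. Put $x=(s,a)$, observe $s'$, and update the posterior.
> 3. With probability $\rho(x)$, **refresh**: redraw $j$ from $\nu(\cdot|x,s')$.
> 4. If there was no refresh, **accept** $j$ with probability $\min\{1,p_j^\circ(s'|x)/q(s'|x)\}$. If it is rejected, redraw $j$ with probabilities proportional to $\big(\nu(\cdot|x,s')-\nu(\cdot|x)\big)_+$.
> 5. If $x$ has now been played more than $n(x)/S$ times in this episode, end the episode. Otherwise go to line 2.

The levels are chosen by a search from below.

> **Algorithm 2: PSR**
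>
> Set $z_0=0$. For stages $\kappa=0,1,\dots$, until $T$ steps have been made in total:
>
> 1. For $i=0,1,\dots$, call Run$(z_\kappa+2^i/T,\ 2^\kappa)$, until a run is completed.
> 2. With this last $i$, set $z_{\kappa+1}=z_\kappa+\lfloor 2^{i-1}\rfloor/T$.

**Main result.**

**Theorem 2.** *There is an absolute constant $C$ such that, under Assumption 1, for every prior, every $m$ and every $T\ge3$, PSR satisfies*

$$
BR_+(T)\le C\sqrt{HSAT}\,\log^3T+C\big(HS^3A^2+H^{3/2}S^{3/2}A\big)\log^6T. \tag{2}
$$

**Corollary 3.** *Fix the costs, thresholds and $H$. Let $\Omega_H$ be the set of kernels that have an optimal stationary policy with state-independent losses and bias spans at most $H$. There is one randomized algorithm whose expected value of $\max_i(\sum_t(c_i(x_t)-\tau_i))_+$ is at most the right side of (2) for every $p_*\in\Omega_H$.*

The leading term is optimal up to logarithms. For $S,A\ge10$, $H\ge20\log_AS$ and $T\ge HSA$, every algorithm has expected regret $\Omega(\sqrt{HSAT})$ on some member of a family of unconstrained MDPs with known rewards and diameter at most $H$ (Jaksch et al., 2010, Theorem 5). These MDPs have optimal bias span at most $H$.

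**Remark 4.** PSR does not use $H$, a Slater constant or dual variables. It uses a planner, samples from the posterior, and the posterior probabilities $f_t(E_z)$. The expected number of such calls is polynomial in $T$. We have not optimized $M$. Corollary 3 makes no claim about computation.

**Remark 5.** The proof applies unchanged to infinitely many linear constraints, and hence to convex constraints whose supporting half-spaces satisfy (1). Assumption 1 is automatic for feasible episodic CMDPs with horizon $H_0$, once the step number is made part of the state. Over $K$ episodes, the leading term is then $\tilde O(\sqrt{H_0^3SAK})$.

## 4 Theoretical analysis

Put $N=SA$ and $L=\log T$. The symbol $\lesssim$ hides absolute constants. We may assume $T\ge N$, since otherwise (2) follows from $BR_+(T)\le T$. In particular, $w_p(x)\ge T^{-3}$.

Fix a call Run$(z,T_0)$ with $T_0\le T$, and condition on everything before it. Number its steps $t=1,\dots,\sigma$, where $\sigma\le T_0$. Let $B$ be its number of refreshes. Call a step *closing* if it triggers line 5. Whether a step is closing is known as soon as its action is chosen.

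Each episode that ends in a closing step multiplies some $n(x)+1$ by at least $1+1/S$. So on every trajectory the run has at most

$$
\bar K=1+2NS\log(T+1)
$$

episodes. Define the set of costs

$$
\mathcal C=\{0,\ c_0-\min(z,1),\ c_1-\tau_1,\dots,c_m-\tau_m\}\subset[-1,1]^N.
$$

Every sample drawn in the run satisfies (1) for every $c\in\mathcal C$.

The *record* of the run consists of its states, actions and internal random draws. It does not include $p_*$. We compare two laws of the record.

- Under the **real law** $\mathbb P$, the next state has the predictive distribution $\bar p_t=\int p(\cdot|x_t)f_t(dp)$.
- Under the **imagined law** $\mathbb Q$, the algorithm is the same, including its Bayes updates. At non-closing steps, the next state is drawn from the current $q(\cdot|x_t)$. Closing steps still use $\bar p_t$. If a transition of zero predictive probability occurs, the run stops.

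Expectations without a subscript refer to the real process. The first lemma says that the two laws are close.

**Lemma 6 (Information lemma).** $\mathrm{KL}(\mathbb P\|\mathbb Q)\lesssim NL^4$.

The reason is that $q(\cdot|x)$ approximates the Bayes predictor for the prior reweighted by $w_p(x)\mathbf 1\{p\in E_z\}$. The posterior mean of this weight stays between $T^{-4}$ and $1$, which limits how much the two predictors can disagree.

The second lemma says that all costs are controlled under the imagined law.

**Lemma 7 (Cancellation lemma).** *For $c\in\mathcal C$ and $0<\eta\le1/(8H)$,*

$$
\mathbb E_{\mathbb Q}\exp\left(\frac\eta2\Big[\sum_{t\le\sigma}c(x_t)-4H-3\eta HT_0-5\eta H^2B\Big]\right)\le e^{4\eta HN\bar K}.
$$

A direct argument would charge $H$ for every change of sample. In Lemma 7 these charges cancel to first order, and $B$ enters only as a variance term. That term is small.

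**Lemma 8.** $\mathbb E B\lesssim\sqrt{SNT_0L}$.

The three lemmas are proved in Appendix A.

### 4.1 Proof of Theorem 2

**Bounding a single run.** Let $V=\max_{c\in\mathcal C}\sum_{t\le\sigma}c(x_t)$, which is nonnegative. Cover $[-1,1]^N$ by cubes of side $1/T$, and keep one member of $\mathcal C$ from each cube that contains one. This leaves at most $(2T)^N$ costs and lowers $V$ by at most 1.

Sum Lemma 7 over these costs, and apply the Donsker–Varadhan inequality $\mathbb E_{\mathbb P}F\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^F$. With $\Lambda=\mathrm{KL}(\mathbb P\|\mathbb Q)+N\log(2T)$, this gives

$$
\mathbb EV\le 1+4H+8HN\bar K+\frac{2\Lambda}{\eta}+\eta\big(3HT_0+5H^2\,\mathbb EB\big).
$$

Lemma 6 gives $\Lambda\lesssim NL^4$. Lemma 8 and the AM–GM inequality give $H^2\,\mathbb EB\lesssim HT_0+H^3SNL$. Optimizing over $\eta\in(0,1/(8H)]$, we obtain

$$
\begin{aligned}
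\mathbb EV&\lesssim\sqrt{\Lambda(HT_0+H^3SNL)}+H\Lambda+HN\bar K\\
&\lesssim L^2\sqrt{HNT_0}+L^4\big(HS^3A^2+H^{3/2}S^{3/2}A\big).
\end{aligned}\tag{3}
$$

Stage $\kappa$ begins only if $2^\kappa\le T$. It has $O(L)$ runs, because a level $z\ge1$ is never refuted. Let $V_{\rm tot}$ be the sum of $V$ over all runs. Summing (3) with $T_0=2^\kappa$ shows that $\mathbb EV_{\rm tot}$ satisfies a bound of the form (2).

**Bounding regret of the main cost component.** Write $J=J(p_*)$. A run is refuted only when the posterior probability of $J\le z$ is below $1/T$. Hence, outside an event of probability $O(L^2/T)$, every refuted level is below $J$. The exceptional event contributes $O(L^2)$ to $BR_+(T)$, and we now work outside it.

Each $z_\kappa$ is zero or a refuted level, so $\Delta_\kappa=J-z_\kappa\ge0$. Let $z(t)$ be the level in use at time $t$. We bound $\sum_t(z(t)-J)$ by separating three kinds of runs.

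- A refuted run has $z(t)-J\le0$.
- The completed run of stage $\kappa$ lasts $2^\kappa$ steps, at a level of at most $2z_{\kappa+1}-z_\kappa+1/T$. So $z(t)-J\le\Delta_\kappa-2\Delta_{\kappa+1}+1/T$.
- Let $\kappa^*$ be the first stage that is not completed. A run of this stage that is cut off by the horizon lasts at most $2^{\kappa^*}$ steps. Its index $i$ satisfies $\lfloor2^{i-1}\rfloor/T\le\Delta_{\kappa^*}$, so $z(t)-J\le\Delta_{\kappa^*}+1/T$.

The sum telescopes:

$$
\sum_{t\le T}(z(t)-J)\le1+\sum_{\kappa<\kappa^*}\big(2^\kappa\Delta_\kappa-2^{\kappa+1}\Delta_{\kappa+1}\big)+2^{\kappa^*}\Delta_{\kappa^*}=1+\Delta_0\le2.
$$

Therefore $\sum_t(c_0(x_t)-J)\le V_{\rm tot}+2$.

**Bounding regret of auxiliary cost components.** For $i\ge1$, the cost $c_i-\tau_i$ belongs to $\mathcal C$ in every run. Hence $\sum_t(c_i(x_t)-\tau_i)\le V_{\rm tot}$ for all such $i$ simultaneously. Altogether $BR_+(T)\le\mathbb EV_{\rm tot}+O(L^2)$, which proves (2). ∎

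### 4.2 Proof of Corollary 3

There are finitely many deterministic strategies for $T$ steps. Let $R(d,p)\in[0,T]$ be the expectation in Corollary 3 for strategy $d$ and kernel $p$. The minimax theorem for bounded games with one finite strategy set gives

$$
\min_\mu\ \sup_{p\in\Omega_H}\mathbb E_{d\sim\mu}R(d,p)=\sup_f\ \min_d\ \mathbb E_{p\sim f}R(d,p),
$$

where $f$ ranges over finitely supported priors on $\Omega_H$. Each such prior satisfies Assumption 1, so Theorem 2 bounds the right side. ∎

## 5 A lower bound for plain posterior sampling

PSConRL draws one posterior sample per episode and follows an optimal policy of that sample. It uses the episodes of Ouyang et al. (2017). Episode $k$ ends when a visit count has doubled, or when its length $T_k$ reaches $T_{k-1}+1$, where $T_0=1$. The number of episodes is $K_T\lesssim\sqrt{SAT\log T}$ (Ouyang et al., 2017, Lemma 1).

**Theorem 9.** *Let $n$ be a sufficiently large even number, and let $T$ be a multiple of 3 with $n^8\le T\le e^{\sqrt n}$. There is a prior on communicating, strictly feasible CMDPs with $S=2n+2$, $A=n$ and $m=1$, satisfying Assumption 1 with $H=6$, under which PSConRL has*

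$$
\mathbb E\sum_{t\le T}\big(c_1(x_t)-\tau_1\big)\gtrsim S\sqrt{AT}.
$$

On the same instances, Theorem 2 gives $\tilde O(\sqrt{SAT})$ for PSR.

**Proof.** *The instance.* The states are an initial state $r$, states $u_1,\dots,u_n$ and $v_1,\dots,v_n$, and a penalty state $\bot$. Action $i$ at $r$ leads to $u_i$. Call the $n^2$ pairs $x=(u_i,a)$ *arms*. Arm $x$ leads to $v_l$ with probability $(1+\varepsilon\xi_{x,l})/n$, where

$$
\varepsilon=\tfrac18\sqrt{n^3/T}.
$$

The signs $\xi_{x,2l}=-\xi_{x,2l-1}$ are uniform and independent over $x$ and $l\le n/2$. At $v_l$, one action is *safe* and the others are *risky*. All actions at $v_l$ and at $\bot$ lead to $r$.

The cost $c_1$ is 1 for risky actions and 0 elsewhere, and $\tau_1=(1-\varepsilon)/6$. The cost $c_0$ is 1 at $\bot$ and 0 elsewhere.

The prior also draws an independent uniform arm $x^*$. We mark the following pairs:

- every arm other than $x^*$;
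- the safe action at $v_l$ when $\xi_{x^*,l}=-1$;
- the risky actions at $v_l$ when $\xi_{x^*,l}=1$.

A marked pair is diverted to $\bot$ with a small probability $\alpha>0$.

Consider a policy that plays $x^*$ and is risky exactly where $\xi_{x^*,l}=-1$. Its losses are $0$ and $\tau_1$. Every other policy has positive loss for $c_0$, so these are exactly the optimal policies. We fix any rule, independent of $\alpha$, for choosing among them. Always playing safe is strictly feasible. Every policy reaches $r$ within three steps from any other state, so $H=6$ suffices.

There are finitely many models and histories. As $\alpha\downarrow0$, the expected violation therefore converges to that of a limit process. In this process $\bot$ is never reached, the posterior is computed with $\alpha=0$, and samples are mapped to policies as above. It suffices to bound the violation of the limit process. There, the sampled arm of each episode is uniform and independent of the past.

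*Violation per cycle.* The trajectory consists of $T/3$ cycles of length three. Call a cycle *regular* if no episode starts at its second or third step. This is determined before its state $v_l$ is drawn. At most $K_T$ cycles are irregular, and each contributes at least $-1/2$ to the violation.

Consider a regular cycle with arm $x$, and let $\xi'$ be the sampled signs of that arm. Its conditional expected contribution is

$$
\sum_l\frac{1-\xi'_l}{2}\cdot\frac{1+\varepsilon\xi_{x,l}}n-\frac{1-\varepsilon}2=\frac\varepsilon2\Big(1-\frac{\langle\xi_x,\xi'\rangle}n\Big)\ge0. \tag{4}
$$

*Arms are used evenly.* The numbers $T_{k-1}+1$ are known before episode $k$. They sum to at most $3T$. Each is $O(\sqrt T)$, because episode lengths grow by at most one.

The number of regular cycles with arm $x$ is at most $\frac13\sum_k(T_{k-1}+1)\mathbf 1\{\text{episode }k\text{ samples }x\}$. This is at most $T/n^2$ plus a martingale of variance $O(T^{3/2}/n^2)$. *Keep* the first $\lfloor T/n^2\rfloor$ regular cycles of each arm. The expected number of kept cycles is at least

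$$
T/3-\mathbb EK_T-O(nT^{3/4})=T/3-o(T)\qquad(n\to\infty).
$$

*The signs are not learned.* Let $\Gamma$ be the sum of $\langle\xi_x,\xi'\rangle/n$ over the kept cycles. It is a linear form in $n^3/2$ independent signs. Its coefficients depend only on the algorithm's record and are at most $2T/n^3$ in absolute value.

Consider the reference law in which the same algorithm sees uniform transitions from every arm. Under it the record is independent of $\xi$, so $\Gamma$ is sub-Gaussian with variance proxy $2T^2/n^3$. The relative entropy of the actual joint law of $\xi$ and the record from the reference law is at most $\varepsilon^2T/3$. The Donsker–Varadhan inequality gives

$$
\mathbb E\Gamma\le\sqrt{2\cdot\frac{2T^2}{n^3}\cdot\frac{\varepsilon^2T}3}\le\frac T6.
$$

By (4), the expected violation is at least $\frac\varepsilon2(T/6-o(T))-\frac12\mathbb EK_T$. The first term has order $n^{3/2}\sqrt T$, while $K_T\lesssim n^{5/4}\sqrt T$. ∎

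## 6 Related work

Table 1 lists the closest bounds for average-cost CMDPs. Singh et al. (2020) and Agarwal et al. (2022) treat ergodic models. The algorithm of Yu, Bae and Lee (2026) runs in polynomial time without oracles, which we do not claim for ours. Cheung (2019) and T. Yu et al. (2021) allow convex requirements on vector costs, with bounds that grow with the dimension of the cost vector.

| Work | Regret and violation, up to logarithms | Setting |
|---|---|---|
| Chen et al. (2022) | $HS\sqrt{AT}$ | frequentist, one constraint |
| Provodin et al. (2023) | $HS\sqrt{AT}$, with $H$ a hitting time | Bayesian, Slater |
| Provodin et al. (2024) | $DS\sqrt{AT}$, with $D$ the diameter | Bayesian, Slater |
| Yu, Bae and Lee (2026) | $\gamma^{-1}H^2S^2A\sqrt T$ | frequentist, one constraint, Slater gap $\gamma$ |
| Theorem 2 and Corollary 3 | $\sqrt{HSAT}$ | Bayesian and frequentist, any $m$, no Slater |
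| Lower bound (Jaksch et al., 2010) | $\sqrt{HSAT}$ | no constraints |

*Table 1: Leading terms of the stated bounds.*

Without constraints, span-optimal regret is known (Zhang and Ji, 2019; Boone and Zhang, 2024). Goo and Hong (2026) prove that plain posterior sampling is minimax optimal for every prior in episodic MDPs. Theorem 9 shows that the analogous statement fails for PSConRL with one constraint. Li and Tsuchiya (2026) remove a similar factor $\sqrt S$ for adversarial episodic MDPs.

Several of our ingredients have earlier sources.

- Comparing the posterior with the posterior conditioned on an optimal action is the idea of Russo and Van Roy (2016). Bubeck and Sellke (2020) use a logarithmic potential in that setting.
- Tarbouriech et al. (2023) study policies built from the posterior probability that a pair lies on an optimal trajectory.
- Line 4 of Algorithm 1 is the classical maximal coupling, in the form also used for speculative decoding (Leviathan et al., 2023).
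- Lemma 7 adapts the forward–backward martingale idea of Lyons and Zheng (1988) and the entrywise perturbation bound of O'Cinneide (1993).
- Algorithm 2 is a level method in the spirit of Lemaréchal et al. (1995).

## 7 Conclusion

When the optimal policy has bounded bias spans, constraints do not change the leading-order difficulty of tabular reinforcement learning, however many there are. Posterior sampling with rejection attains the optimal rate for every prior, while plain posterior sampling can lose a factor $\sqrt S$.

We have not optimized the additive term in (2) or the number of samples per episode, which is far too large for practical use. Our argument also does not give a polynomial-time frequentist algorithm.

## Appendix A Omitted details for Section 4

We work within one run. Episode $k$ starts at time $t_k$, has initial counts $n_k(x)$, and uses the kernel $q_k$. For indices $k$ beyond the last episode, put $t_k=\sigma+1$.

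Let $\mathcal F_t$ contain the record up to and including $a_t$, and the whole record if $t>\sigma$. Write $\mathbb E_t$ and $\Pr_t$ for conditioning on $\mathcal F_t$ in the real process. The algorithm's own draws carry no further information about $p_*$, so the conditional law of $p_*$ given $\mathcal F_t$ is $f_t$.

For distributions on states, let $d^2(p,q)=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$. We use the standard inequalities

$$
d^2(p,q)\le\|p-q\|_1\le2d(p,q),\qquad
d^2(p,q)\le\mathrm{KL}(p\|q)\le\Big(2+\log\max_s\frac{p(s)}{q(s)}\Big)d^2(p,q). \tag{5}
$$

### A.1 Proof of Lemma 8

Let $\hat p_n(\cdot|x)$ be the empirical law of the first $n$ transitions from $x$ in the run. Let $\mathcal G$ be the event that

$$
\Big|\sqrt{\hat p_n(s'|x)}-\sqrt{p_*(s'|x)}\Big|\le\delta_n:=\sqrt{20L/n} \tag{6}
$$

for all $x$, all $s'$, and all $n\ge1$ reached in the run. Given $p_*$, successive transitions from $x$ can be realized as an i.i.d. sequence. By the Chernoff bound and $\mathrm{KL}\ge d^2$, each inequality fails with probability at most $2e^{-n\delta_n^2}$. Hence

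$$
\Pr(\mathcal G^c)\le2NST\cdot T^{-20}\le T^{-16}.
$$

Call a sample of episode $k$ *good* if it satisfies (6) in place of $p_*$, with $n=n_k(x)$, whenever $n_k(x)\ge1$. Since $f_{t_k}(E_z)\ge1/T$, a sample fails to be good with conditional probability at most $T\Pr_{t_k}(\mathcal G^c)$. There are at most $T$ episodes. So all samples are good, except with probability $T^2M\cdot T^{-16}=T^{-2}$.

At a pair $x$, two good samples are within distance $2\sqrt S\,\delta_{n_k(x)}$ in the metric $d$. Smoothing contracts $\ell_1$ distances, and $q_k$ is a convex combination of smoothed samples. By (5), when all samples are good,

$$
\rho(x)\lesssim\sqrt{SL/(n_k(x)+1)}.
$$

This also holds trivially when $n_k(x)=0$. If the $i$-th play of $x$ in the run occurs in episode $k$, then $i\le2(n_k(x)+1)$. Summing $\sqrt{SL/i}$ over plays, and applying Cauchy–Schwarz over pairs, gives $\mathbb EB=\mathbb E\sum_t\rho(x_t)\lesssim\sqrt{SNT_0L}$. ∎

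### A.2 Proof of the Information lemma (Lemma 6)

Put $\phi(r)=\min\{|r-1|,(r-1)^2\}$. We first bound the total relative movement of a martingale that stays away from zero.

**Lemma 10.** *Let $\omega\in[0,1]$ be a random variable, and suppose that $W_t=\mathbb E_t\omega\ge T^{-18}$ for all $t\le\sigma$. Let $\theta_0\le\theta_1\le\dots\le\sigma+1$ be finitely many stopping times. Then*

$$
\mathbb E\sum_{l:\,\theta_l\le\sigma}\phi\big(W_{\theta_{l+1}}/W_{\theta_l}\big)\lesssim L.
$$

**Proof.** Let $\epsilon=T^{-18}$ and $r_l=(W_{\theta_{l+1}}+\epsilon)/(W_{\theta_l}+\epsilon)$. Each $r_l$ has conditional mean 1, and $r-1-\log r\ge\phi(r)/4$ for $r>0$. Hence

$$
\mathbb E\sum_l\phi(r_l)\le-4\,\mathbb E\sum_l\log r_l\le4\log(1+1/\epsilon).
$$

If $\theta_l\le\sigma$, then $W_{\theta_l}\ge\epsilon$, so $|W_{\theta_{l+1}}/W_{\theta_l}-1|\le2|r_l-1|$. This changes $\phi$ by a factor of at most 4. ∎

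For each pair $x$, define

$$
\omega_x=w_{p_*}(x)\,\mathbf 1\{p_*\in E_z\},\qquad W_t^x=\mathbb E_t\,\omega_x,\qquad u_t^x=\frac{\mathbb E_t[\omega_x\,p_*(\cdot|x)]}{W^x_t}.
$$

For $t\le\sigma$ we have $W_t^x\ge T^{-3}f_t(E_z)\ge T^{-4}$, so $u_t^x$ is a well-defined distribution.

Let $\sum'$ denote a sum over non-closing steps $t$, and let $k$ be the episode containing $t$. The chain rule, the bound $q_k\ge1/(TS)$, and (5) give

$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\lesssim L\cdot\mathbb E\sum\nolimits'\Big[d^2\big(\bar p_t,u_t^{x_t}\big)+d^2\big(u_t^{x_t},u_{t_k}^{x_t}\big)+d^2\big(u^{x_t}_{t_k},q_k(\cdot|x_t)\big)\Big]. \tag{7}
$$

We bound the three sums in turn.

**Reweighting.** If $x_t=x$, Bayes' rule gives $W^x_{t+1}/W^x_t=u_t^x(s_{t+1})/\bar p_t(s_{t+1})$. Also, $u_t^x$ vanishes wherever $\bar p_t$ does. Therefore

$$
d^2(\bar p_t,u_t^x)=\mathbb E_t\Big(1-\sqrt{W^x_{t+1}/W^x_t}\Big)^2\le\mathbb E_t\,\phi\big(W^x_{t+1}/W^x_t\big).
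$$

Applying Lemma 10 once for each $x$ bounds the first sum by $O(NL)$ in expectation.

**Delay within an episode.** A non-closing play of $x$ in episode $k$ is the $i$-th play of $x$ in that episode, for some $1\le i\le n_k(x)/S$. Fix a pair $x$, a state $s'$, a power of two $\ell\le T$, and an integer $1\le i\le2\ell/S$. Consider the steps that are the $i$-th play of $x$ in an episode with $\ell\le n_k(x)<2\ell$.

Put

$$
a=\Big(\sqrt{\hat p_\ell(s'|x)}-\delta_\ell\Big)_+,\qquad b=\sqrt{\hat p_\ell(s'|x)}+\delta_\ell.
$$

Both numbers are known at the start of each of these episodes. Let $\chi$ be the number $(p_*(s'|x)-a^2)/(b^2-a^2)$ clipped to $[T^{-14},1]$. If $x$ is never played $\ell$ times, let $\chi=1$. Define

$$
Y_t=\mathbb E_t[\omega_x\chi],\qquad y_t=Y_t/W_t^x,\qquad v_t=a^2+(b^2-a^2)\,y_t.
$$

For $t\le\sigma$ we have $y_t\in[0,1]$ and $Y_t\ge T^{-18}$.

On $\mathcal G$, clipping changes the value by at most $T^{-14}$. Also $b^2\lesssim L$. Hence, throughout these episodes,

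$$
|u_t^x(s')-v_t|\lesssim e^*:=L\Big(T^{-14}+T^4\sum_{t'\le T}\Pr\nolimits_{t'}(\mathcal G^c)\Big),\qquad \mathbb Ee^*\lesssim LT^{-11}. \tag{8}
$$

On $[0,1]$, the map $y\mapsto\sqrt{a^2+(b^2-a^2)y^2}$ has derivative at most $(b^2-a^2)/b\le4\delta_\ell$. Thus

$$
\big(\sqrt{v_t}-\sqrt{v_{t_k}}\big)^2\le16\,\delta_\ell^2\big(\sqrt{y_t}-\sqrt{y_{t_k}}\big)^2.
$$

With $r=Y_t/Y_{t_k}$ and $r'=W_t^x/W^x_{t_k}$, we also have

$$
\big(\sqrt{y_t}-\sqrt{y_{t_k}}\big)^2\le8\big(\phi(r)+\phi(r')\big).
$$

This is trivial if $\phi(r)+\phi(r')\ge1/4$. Otherwise both ratios are within $1/2$ of 1, and $|\sqrt{y_t}-\sqrt{y_{t_k}}|\le|r/r'-1|\le2|r-1|+2|r'-1|$.

Let $t_{k,i}$ be the time of the $i$-th play of $x$ in episode $k$, or $t_{k+1}$ if there is none. Apply Lemma 10 to $Y$ and to $W^x$, along the stopping times $t_1\le t_{1,i}\le t_2\le t_{2,i}\le\cdots$. It shows that the expected sum of $(\sqrt{v_t}-\sqrt{v_{t_k}})^2$ over the steps considered is $O(\delta_\ell^2L)=O(L^2/\ell)$.

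Now sum over the $S$ states $s'$, the at most $2\ell/S$ values of $i$, the $O(L)$ values of $\ell$, and the $N$ pairs. The total is $O(NL^3)$. By (8), replacing $v$ with $u$ adds only $O(TS\,\mathbb Ee^*)=O(1)$. So the second sum in (7) is $O(NL^3)$ in expectation.

**Finitely many samples.** Since $w_j(x)\ge T^{-3}$,

$$
\big\|q_k(\cdot|x)-u_{t_k}^x\big\|_1\le\frac2T+T^3\,\Big\|\frac1M\sum_jw_j(x)\big(p_j(\cdot|x)-u_{t_k}^x\big)\Big\|_1.
$$

Given the history before sampling, the summands are independent, have mean zero, and have entries in $[-1,1]$. The last norm therefore has expectation at most $S/\sqrt M\le T^{-5}$. There are at most $T$ episodes, $N$ pairs, and $T$ steps per episode. By (5), the third sum in (7) has expectation at most $2+N$.

Substituting the three bounds in (7) proves Lemma 6. ∎

### A.3 Proof of the Cancellation lemma (Lemma 7)

Fix an episode, and condition on its samples and on the past. Let $j_t$ be the index used to choose $a_t$. Let $b_t$ indicate a refresh at step $t$, and put $\zeta=\eta H\le1/8$. We will show that

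$$
\mathbb E_{\mathbb Q}\exp\Big(\frac12\sum_{t\in\text{episode}}\big[\eta c(x_t)-\lambda-5\zeta^2b_t\big]\Big)\le e^{4N\zeta},\qquad \lambda=\frac{4\zeta}T+3\eta\zeta. \tag{9}
$$

Lemma 7 then follows by conditioning successively on the at most $\bar K$ episodes, because $\lambda\sigma\le\eta(4H+3\eta HT_0)$.

The sum in (9) does not depend on the state that follows a closing step. We may therefore draw every transition from $q$, and continue lines 2–4 indefinitely with the same samples. Given $x_t$, the coin $b_t$ is independent of $s_{t+1}$, so we regard it as tossed first. Then $(j_t,x_t)$ is a finite Markov chain with positive transition probabilities.

**Stationarity.** Fix $x$ and $s'$, and suppose that $j\sim\nu(\cdot|x)$. Line 4 retains the mass $\min\{\nu(j|x),\nu(j|x,s')\}$ at $j$, and redistributes the rest according to $(\nu(\cdot|x,s')-\nu(\cdot|x))_+$. Hence

$$
\text{lines 3 and 4 each map the law }\nu(\cdot|x)\text{ to the law }\nu(\cdot|x,s'). \tag{10}
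$$

Let $\bar w=\frac1M\sum_jw_j$. Suppose that $(j,x)$ has law $w_j(x)/M=\bar w(x)\nu(j|x)$. By (10), the next index and state have law

$$
\sum_x\bar w(x)\,q(s'|x)\,\nu(j'|x,s')=\frac1M\sum_xw_{j'}(x)\,p^\circ_{j'}(s'|x).
$$

Multiplying by $\pi^\circ_{j'}(a'|s')$ gives $w_{j'}(s',a')/M$. So $\bar w(x)\nu(j|x)$ is the stationary law of the chain.

The chain may mix very slowly. The next lemma does not depend on its mixing time.

**Lemma 11.** *Let $y(j,x)\in[e^{-\epsilon},e^\epsilon]$ satisfy $\sum_j\nu(j|x)y(j,x)=1$ for every $x$. Then, from any initial state and index,*

$$
\mathbb E_{\mathbb Q}\prod_{t\in\text{episode}}y(j_t,x_t)^{b_t}\le e^{2N\epsilon}.
$$

**Proof.** Let $(j^{(l)},x^{(l)})$ be the value of $(j_t,x_t)$ at the $l$-th refresh. A refresh discards the index. So this sequence is a Markov chain whose kernel $R(x;j',x')>0$ does not depend on the previous index.

A finite chain watched on a subset has the restriction of its stationary law as an invariant measure. Apply this to $(j_t,x_t,b_t)$ on $\{b_t=1\}$. With $\beta(x)=\bar w(x)\rho(x)$, we get

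$$
\sum_x\beta(x)R(x;j',x')=\beta(x')\,\nu(j'|x').
$$

Put $R_y(x,x')=\sum_{j'}R(x;j',x')y(j',x')$. The hypothesis on $y$ gives $\beta R_y=\beta$. Hence

$$
D_y(x',x)=\beta(x)R_y(x,x')/\beta(x')
$$

is a stochastic $N\times N$ matrix. Its entries are within a factor $e^{\pm\epsilon}$ of those of $D_1$, the matrix for $y\equiv1$. The measure $\beta$ is invariant for $D_1$.

We use the Markov chain tree theorem (see Anantharam and Tsoucas, 1989). For an irreducible chain, it gives an invariant measure whose mass at $x$ is the sum, over spanning trees directed towards $x$, of the product of the $N-1$ transition probabilities on the tree. Therefore $D_y$ has an invariant measure $\beta(x)U(x)$ with

$$
e^{-(N-1)\epsilon}\le U(x)\le e^{(N-1)\epsilon}.
$$

Invariance of this measure says exactly that $R_yU=U$. Consequently

$$
Z_l=U(x^{(l)})\prod_{l'\le l}y\big(j^{(l')},x^{(l')}\big),\qquad l\ge1,
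$$

is a positive martingale for the history up to the coin of the $l$-th refresh. Let $l^*\le T$ be the number of refreshes in the episode. Then $l^*+1$ is a stopping time for this history, so $\mathbb E_{\mathbb Q}Z_{l^*+1}=\mathbb E_{\mathbb Q}Z_1\le e^{N\epsilon}$. The product in the lemma is at most $e^{N\epsilon}Z_{l^*+1}$. ∎

**The bias functions.** For each sample $j$, let $h_j\in[0,H]^S$ satisfy (1) for the cost $c$. Smoothing increases the left side of (1) by at most $(2H+2)/T\le4H/T$. Define

$$
G(j,s)=1+\eta h_j(s)\in[1,1+\zeta],\qquad g(j,x)=\sum_{s'}p_j^\circ(s'|x)\,G(j,s').
$$

Since $|c|\le1$, we have $e^{\eta c}\le1+\eta c+\eta^2$ and $e^{\eta c}\le1+2\eta$. Hence $e^{\eta c}g\le1+\eta(c+p_j^\circ h_j)+3\eta^2H$. Averaging over the action gives

$$
\sum_a\pi_j^\circ(a|s)\,e^{\eta c(s,a)}g\big(j,(s,a)\big)\le G(j,s)+\lambda\le e^\lambda G(j,s). \tag{11}
$$

**The effect of changing the sample.** Given $(j_t,x_t)=(j,x)$, let $\hat g(j,x)$ be the expectation of $G(j_{t+1},s_{t+1})$ when there is no refresh. Let $\bar g(x)$ be its expectation when there is a refresh. By (10),

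$$
\sum_j\nu(j|x)\,g(j,x)=\sum_j\nu(j|x)\,\hat g(j,x)=\bar g(x). \tag{12}
$$

Without a refresh, $(j_{t+1},s_{t+1})=(j,s')$ with probability at least $\min\{p_j^\circ(s'|x),q(s'|x)\}$. These minima sum to at least $1-\rho(x)$. So $|g(j,x)-\hat g(j,x)|\le\zeta\rho(x)$. Define

$$
\Psi(j,x)=\frac{g(j,x)-(1-\rho(x))\,\hat g(j,x)}{\rho(x)\,\bar g(x)}.
$$

Then

$$
|\Psi-1|\le|\hat g-\bar g|+|g-\hat g|/\rho\le2\zeta\le\tfrac14,
$$

and (12) gives $\sum_j\nu(j|x)\Psi(j,x)=1$. By the definition of $\Psi$,

$$
\mathbb E_{\mathbb Q}\big[\Psi(j_t,x_t)^{b_t}\,G(j_{t+1},s_{t+1})\,\big|\,j_t,x_t\big]=g(j_t,x_t).
$$

Together with (11), this shows that

$$
G(j_{t+1},s_{t+1})\prod_{t'\le t}e^{\eta c(x_{t'})-\lambda}\,\Psi(j_{t'},x_{t'})^{b_{t'}}
$$

is a supermartingale, where the product starts with the episode. Optional stopping gives

$$
\mathbb E_{\mathbb Q}\prod_{t\in\text{episode}}e^{\eta c(x_t)-\lambda}\,\Psi(j_t,x_t)^{b_t}\le1+\zeta. \tag{13}
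$$

**Cancellation.** The function $y=2-\Psi$ has mean 1 under each $\nu(\cdot|x)$ and takes values in $[e^{-3\zeta},e^{3\zeta}]$. Lemma 11 gives

$$
\mathbb E_{\mathbb Q}\prod_{t\in\text{episode}}\big(2-\Psi(j_t,x_t)\big)^{b_t}\le e^{6N\zeta}. \tag{14}
$$

The first-order terms cancel in the product of the two factors:

$$
\Psi(2-\Psi)=1-(\Psi-1)^2\ge1-4\zeta^2\ge e^{-5\zeta^2}.
$$

So the random variable in (9) is at most the geometric mean of those in (13) and (14). By Cauchy–Schwarz, its expectation is at most $\sqrt{(1+\zeta)e^{6N\zeta}}\le e^{4N\zeta}$. This proves (9), and with it Lemma 7. ∎
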